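# On Learning How to Couple Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the components of a function with values in $\mathbb R^n$ can be coupled, in polynomial time, at almost no risk of doing worse than learning them separately. The method combines $T$ separate regularization networks by nonnegative *matrix* weights which sum to the identity and solve a convex program. Suppose that the noise is Gaussian with known covariance at most $\sigma^2I$, and that squared errors are summed over the $m$ sample points. For every target, with probability $1-\delta$, the result is no worse than a baseline chosen among the $T$ networks. It also matches, with leading constant one, the network which uses the best orthonormal basis of outputs and the best of the $T$ scalar kernels in each direction. The additive price is $O(\sigma^2r(n+\log(T/\delta)))$, where $r$ counts the directions in which that network departs from the baseline. The order $r(n+\log T)$ is optimal. We prove a distribution-free version for the test error when the outputs, predictors and comparator are bounded. There, finding the best basis is NP-hard. Finally, for white noise and $Q$ given scalar kernels, the method matches every sum of these kernels with nonnegative matrix coefficients, diagonalizable or not, up to a factor $4Q^2$ and an additive term $O(\sigma^2n(n+\log(m/\delta)))$.

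## 1 Introduction

A vector-valued function can be learned one component at a time, or with a matrix-valued kernel which lets the components share data. The second approach was developed by Micchelli and Pontil [18]. Its value depends on relations among the outputs which are rarely known in advance, and a wrong guess can make it worse than the first.

Two passages of [18] bear on this difficulty. In the simulations of their Section 6.1, a non-diagonal kernel helped greatly when the outputs were related and cost little when they were not. The effect grew with the number of outputs and was left unexplained. Their Section 6.3 recalls that Breiman and Friedman [5] observed the same asymmetry for the *curds and whey* method, which fits the outputs separately and then mixes the fits, and proposes to extend that method to kernels. Behind both passages is one question. Can a practical method be guaranteed to lose nothing against separate learning, and yet gain as much as the best coupling would?

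We answer this question for finitely many outputs and the square loss. The obstacle is that choosing a coupling involves choosing a basis of the output space, which is a nonconvex problem. We replace bases by resolutions of the identity, which form a convex set. The excess error is then bounded by a *linear* function of the resolution, and is controlled by the largest eigenvalues of $T$ random $n\times n$ matrices.

Section 2 collects the facts we need. Section 3 contains the main theorem, for Gaussian noise and the error at the sample points, and a matching lower bound. Section 4 treats the test error of arbitrary bounded predictors. In Section 5, under white noise, we obtain a kernel version of curds and whey and extend the guarantee, up to a factor, to kernels which cannot be diagonalized. Section 6 discusses computation, the observed asymmetry and earlier work.

## 2 Resolutions of the identity

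We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius ones, and $\|\cdot\|$ for the operator norm. The transpose of $A$ is $A^*$, inequalities between symmetric matrices refer to their quadratic forms, and $\mathbb N_m:=\{1,\dots,m\}$.

**Definition 2.1** *A* resolution *is a family $M=(M_t:t\in\mathbb N_T)$ of symmetric $n\times n$ matrices with $M_t\ge0$ and $\sum_tM_t=I$. It is* orthogonal *if the $M_t$ are the orthogonal projections onto mutually orthogonal subspaces, some of which may be zero.*

One index $b\in\mathbb N_T$ will be called the *baseline*, and we set
$$r(M):=\operatorname{tr}(I-M_b).$$
For an orthogonal resolution this is the number of output directions which are not assigned to the baseline.

**Proposition 2.1** *Let $M$ be a resolution and $z_1,\dots,z_T\in\mathbb R^n$. Put $z_M:=\sum_tM_tz_t$ and $V(M):=\sum_t(z_t,M_tz_t)-|z_M|^2$.*

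(a) *For every $u\in\mathbb R^n$,*
$$\sum_t\big(z_t-u,M_t(z_t-u)\big)=|z_M-u|^2+V(M).$$

(b) *$V(M)\ge0$, with equality when $M$ is orthogonal.*

(c) *Let $P$ be an orthogonal resolution and $\lambda\ge0$. If the symmetric matrices $X_t$ satisfy $X_t\le\lambda I$, and $(v,X_bv)=0$ for $v\in\operatorname{Ran}(P_b)$, then*
$$\sum_t\operatorname{tr}(M_tX_t)\le\lambda\big(r(M)+r(P)\big).$$

PROOF. For (a), expand the left side and use $\sum_tM_t=I$. The choice $u=z_M$ gives $V(M)\ge0$, and the equality in (b) is the theorem of Pythagoras. In (c), the terms with $t\ne b$ add up to at most $\lambda r(M)$. The quadratic form of $X_b$ vanishes on a subspace of codimension $r(P)$, so $X_b$ has at most $r(P)$ positive eigenvalues. Since $0\le M_b\le I$, we get $\operatorname{tr}(M_bX_b)\le\lambda r(P)$. □

Given data $(x_j,y_j)\in\mathcal X\times\mathbb R^n$, $j\in\mathbb N_m$, a matrix-valued kernel $K$ and $\mu>0$, the *regularization network* is the minimizer of $\sum_j|y_j-f(x_j)|^2+\mu\|f\|_K^2$. By [18, Theorem 4.1] it equals $\sum_jK(\cdot,x_j)c_j$, where
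$$\sum_{\ell\in\mathbb N_m}K(x_j,x_\ell)c_\ell+\mu c_j=y_j,\qquad j\in\mathbb N_m.\tag{2.1}$$
For functions $f_t:\mathcal X\to\mathbb R^n$ we write $f_M:=\sum_tM_tf_t$.

**Proposition 2.2** *Let $k_1,\dots,k_T$ be scalar kernels and let $f_t$ be the network of the kernel $k_tI$. If $P$ is an orthogonal resolution, the network of the kernel $\sum_tk_tP_t$ is $f_P$.*

PROOF. If the vectors $c^t_j$ solve (2.1) for $k_tI$, then $c_j:=\sum_tP_tc_j^t$ solve it for $\sum_tk_tP_t$. □

The kernels $\sum_tk_tP_t$ are exactly the kernels $O^*DO$, where $O$ is an orthogonal matrix and $D$ is diagonal with entries among the $k_t$. Different values of $\mu$ are included by rescaling the $k_t$.

We also need two facts about random matrices.

**Lemma 2.1** *Let $U$ be a random symmetric $n\times n$ matrix and $N$ a fixed positive definite matrix. Suppose that, for each $v$, the inequality $|(v,Uv)|\le\frac12(v,Nv)$ fails with probability at most $\eta$. Then $U\le N$ with probability at least $1-9^n\eta$.*

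PROOF. The unit sphere has a $\frac14$-net with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [21, Chapter 4]. Apply this to $N^{-1/2}UN^{-1/2}$. □

**Lemma 2.2** *Let $W$ and $\Xi$ be jointly Gaussian $m\times n$ matrices with $\mathbb E\,\Xi=0$. Suppose that $\operatorname{Cov}(\Xi v)\le\sigma^2|v|^2I$ and $\operatorname{Cov}(Wv)\le4\sigma^2|v|^2I$ for all $v$. Put*
$$X:=W^*\Xi+\Xi^*W-\mathbb E(W^*\Xi+\Xi^*W)-\tfrac12W^*W.\tag{2.2}$$
*Then, for every $s\ge0$, $X\le186\sigma^2(4n+s)I$ with probability at least $1-e^{-s}$.*

PROOF. Fix $v$ and let $\tau:=\sigma|v|$. Write $Wv=a+Ag$ and $\Xi v=Bg$ with $g$ standard Gaussian, so that $\|A\|\le2\tau$ and $\|B\|\le\tau$. Put $\omega:=|a|^2+\|A\|_F^2$. Then $(v,(\mathbb EX)v)=-\omega/2$ and
$$(v,(X-\mathbb EX)v)=(w,g)+(g,Cg)-\operatorname{tr}C,$$
where $w=(2B-A)^*a$ and $C=A^*B+B^*A-\frac12A^*A$. These satisfy
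$$|w|\le4\tau|a|,\qquad\|C\|_F\le3\tau\|A\|_F,\qquad\|C\|\le6\tau^2.$$
For $u>0$, each of the standard inequalities
$$|(w,g)|\le|w|\sqrt{2u},\qquad|(g,Cg)-\operatorname{tr}C|\le2\|C\|_F\sqrt u+2\|C\|u$$
fails with probability at most $2e^{-u}$, see [4, Chapter 2]. Hence, with probability at least $1-4e^{-u}$,
$$|(v,(X-\mathbb EX)v)|\le9\tau\sqrt{\omega u}+12\tau^2u\le\tfrac14\omega+93\tau^2u.$$
The right side is $\frac12(v,Nv)$ for $N:=-\mathbb EX+186\sigma^2uI$. We apply Lemma 2.1 with $u=4n+s$ and note that $4\cdot9^n\le e^{4n}$. □

The bound depends neither on $m$ nor on the mean of $W$. This is why we shall need no hypothesis on the target.

## 3 Regularization

We arrange the outputs as the rows of an $m\times n$ matrix
$$Y=F+\Xi.$$
The target $F$ is arbitrary. The noise $\Xi$ is a centered Gaussian vector in $\mathbb R^{mn}$ whose covariance is known and at most $\sigma^2I$. We call it *white* if the covariance equals $\sigma^2I$.

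We are given *candidates* $Z_t=\mathcal A_tY$, $t\in\mathbb N_T$, where the $\mathcal A_t$ are fixed linear contractions for the Frobenius norm. A candidate is *separate* if $\mathcal A_tY=A_tY$ for an $m\times m$ matrix $A_t$. The fitted values of the network of $k_tI$ are of this form, with $A_t=G_t(G_t+\mu I)^{-1}$ and $G_t$ the Gram matrix of $k_t$.

Put $Z_M:=\sum_tZ_tM_t$ and $C_t:=\mathbb E[(\mathcal A_t\Xi)^*\Xi]$. For a separate candidate and white noise, $C_t=\sigma^2\operatorname{tr}(A_t)I$. Given $\delta\in(0,1)$, let
$$\gamma:=2046\,\sigma^2\big(n+\log(T/\delta)\big)$$
and consider the functional
$$J(M):=\tfrac12\|Y-Z_M\|_F^2+\sum_t\operatorname{tr}\Big(M_t\big[\tfrac12(Y-Z_t)^*(Y-Z_t)+2C_t\big]\Big)+\gamma\,r(M).\tag{3.1}$$
Its first term is a convex quadratic and the others are affine. Our estimator is $\hat F:=Z_{\hat M}$, where $\hat M$ minimizes $J$ over all resolutions. When the candidates are networks, $\hat F$ consists of the values of the function $f_{\hat M}$.

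**Theorem 3.1** *Let $P$ be a nonrandom orthogonal resolution for which $Y\mapsto Z_P$ is a contraction. There is a random variable $\zeta\ge0$, with $\operatorname{Prob}(\zeta>0)\le\delta$ and $\mathbb E\zeta\le\sigma^2\delta$, such that for every choice of the baseline $b$, even one which depends on the data,*

(a) $\ \|\hat F-F\|_F^2\le\|Z_b-F\|_F^2+\zeta$,

(b) $\ \|\hat F-F\|_F^2\le\|Z_P-F\|_F^2+2\gamma\,r(P)+\zeta$.

*The contraction hypothesis holds whenever $P$ uses only separate candidates.*

PROOF. The last claim follows from
$$\Big\|\sum_tA_tYP_t\Big\|_F^2=\sum_t\|A_tYP_t\|_F^2\le\|Y\|_F^2.$$

The derivative of $J$ at $\hat M$ in the direction $P-\hat M$ is nonnegative. The quadratic part of $J$ is $\frac12\|Z_M\|_F^2$, so
$$J(\hat M)+\tfrac12\|\hat F-Z_P\|_F^2\le J(P).\tag{3.2}$$
We apply Proposition 2.1 to each row and now let $V(M)$ denote the sum over the rows. This gives
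$$J(M)=\|Y-Z_M\|_F^2+\tfrac12V(M)+2\sum_t\operatorname{tr}(M_tC_t)+\gamma r(M),\qquad V(P)=0.$$
With $W_t:=Z_t-Z_P$ it also gives
$$V(M)+\|Z_M-Z_P\|_F^2=\sum_t\operatorname{tr}(M_tW_t^*W_t).$$
We substitute these identities and $Y=F+\Xi$ in (3.2). For $\Delta:=\|\hat F-F\|_F^2-\|Z_P-F\|_F^2$ we obtain
$$\Delta\le2\langle\hat F-Z_P,\Xi\rangle-2\sum_t\operatorname{tr}\big((\hat M_t-P_t)C_t\big)-\tfrac12\sum_t\operatorname{tr}(\hat M_tW_t^*W_t)+\gamma r(P)-\gamma r(\hat M).$$

For every resolution $M$ we have $Z_M-Z_P=\sum_tW_tM_t$, and therefore
$$\langle Z_M-Z_P,\Xi\rangle=\sum_t\operatorname{tr}(M_tW_t^*\Xi).$$
Taking expectations with $M$ fixed shows that $\sum_t\operatorname{tr}((M_t-P_t)C_t)=\sum_t\operatorname{tr}(M_t\,\mathbb E[W_t^*\Xi])$. This is an identity in $M$, so it holds for $\hat M$ as well. Consequently
$$\Delta\le\sum_t\operatorname{tr}(\hat M_tX_t)+\gamma r(P)-\gamma r(\hat M),\tag{3.3}$$
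where $X_t$ is the matrix (2.2) formed from $W_t$ and $\Xi$. It does not depend on $b$.

If $v\in\operatorname{Ran}(P_t)$, then $Z_Pv=Z_tv$. Hence $W_tv=0$ and $(v,X_tv)=0$. For any $\lambda\ge\gamma$ such that all $X_t\le\lambda I$, Proposition 2.1(c) and (3.3) now give
$$\Delta\le2\gamma r(P)+2n(\lambda-\gamma).\tag{3.4}$$

The same argument applies to each of the $T$ resolutions which give weight $I$ to a single candidate. Let $\lambda$ be the maximum of $\gamma$ and the eigenvalues of the $T(T+1)$ matrices which arise from these resolutions and from $P$. Put $\zeta:=2n(\lambda-\gamma)$. Then (3.4) is (b). For the resolution concentrated at $b$ we have $r=0$, and (3.4) is (a).

Each $W_t$ is the image of $Y$ under a linear map of norm at most 2, so Lemma 2.2 applies. With $s_0:=\log(744nT^2/\delta)$ we have $\gamma\ge186\sigma^2(4n+s_0)$. Thus
$$\operatorname{Prob}(\lambda>\gamma+186\sigma^2s)\le2T^2e^{-s_0-s},\qquad s\ge0.$$
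The case $s=0$ bounds $\operatorname{Prob}(\zeta>0)$. Integration over $s$ gives $\mathbb E\zeta\le744nT^2\sigma^2e^{-s_0}=\sigma^2\delta$. □

The estimator does not depend on $P$, so we may take for $P$ the best resolution for the given target. Part (a) compares realized errors, and the baseline may be tuned by any rule, for example cross validation.

One may also tune each output on its own. To do so, append to a list of separate candidates all $T^n$ columnwise selections from it, and minimize $J$ only over the original candidates and the selected baseline. The proof uses only the feasibility of the resolutions being compared. Hence (a) holds, as does (b) for every $P$ supported on the original list, with $\log(T+T^n)$ in place of $\log T$.

Our next result shows that the price in (b) is the right one.

**Theorem 3.2** *Let the noise be white.*

(a) *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $T\ge2$ and $r\in\mathbb N_n$ there are a sample size $m$, $T$ separate candidates and a baseline such that every estimator $\tilde F$ satisfies*
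$$\sup_F\Big\{\mathbb E\|\tilde F-F\|_F^2-\min_{r(P)\le r}\mathbb E\|Z_P-F\|_F^2\Big\}\ge c\,\sigma^2r(n+\log T),$$
*the minimum being over orthogonal resolutions.*

(b) *Let $m=n=1$, let the candidates be $0$ and $Y$, and let $\delta<\frac12$. Suppose that, for every target, $\tilde F$ is no worse than the baseline $0$ with probability at least $1-\delta$. Then, for some target, its expected error exceeds that of $Y$ by at least $(1-o(1))\sigma^2\log(1/\delta)$ as $\delta\to0$.*

PROOF. For (a) we use two examples, both with baseline zero. First let $m=\min(r,\lfloor n/2\rfloor)$ and let the other candidates equal $Y$. Assign to one of them an $m$-dimensional subspace containing the rows of $F$, and assign its complement to the baseline. The expected error is $\sigma^2m^2$. The minimax risk for an unrestricted Gaussian mean is $\sigma^2mn$, and $m(n-m)\ge rn/6$.

Next let $m=T-1\ge16$ and $A_t=e_te_t^*$ for $t\in\mathbb N_m$. Draw the first $r$ columns of $F$ independently and uniformly from $\{ae_t:t\in\mathbb N_m\}$, where $a^2=\frac12\sigma^2\log m$, and let the other columns vanish. Some $P$ with $r(P)=r$ has expected error $r\sigma^2$. The mutual information between a column and the data is at most $\frac14\log m$. By Fano's inequality, any rule misidentifies the column with probability at least $\frac12$. An estimate at squared distance less than $a^2/2$ identifies it, so the average error of $\tilde F$ is at least $\frac18r\sigma^2\log m$. The better of the two examples proves (a).

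For (b), the hypothesis at $F=0$ says that the event $\tilde F\ne0$ is a test of level $\delta$. Let $q$ be the upper $\delta$-quantile of the standard normal law. By the Neyman–Pearson lemma, $\tilde F=0$ with probability at least $\frac12$ when $F=\sigma q$. The excess is then at least $\sigma^2(q^2/2-1)$, and $q^2\sim2\log(1/\delta)$. □

## 4 Validation

We now turn to the error at new inputs, and we drop all assumptions on the form of the noise. Let $(x_j,y_j)$, $j\in\mathbb N_m$, be an independent sample from any distribution with $|y|\le1$, and let $\mathcal R(f):=\mathbb E|y-f(x)|^2$. The candidates are any functions $f_t$ with $|f_t|\le1$ which do not depend on this sample. They may be networks or support vector machines trained on other data.

The function $f_M$ need not take values in the unit ball. We therefore let $\pi$ be the nearest point map onto the ball and use the loss
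$$L(u,y):=|y-u|^2-|u-\pi u|^2=|y|^2-2(y,u)+\max_{|w|\le1}\{2(w,u)-|w|^2\}.$$
It is convex in $u$ with gradient $2(\pi u-y)$, so it is 4-Lipschitz. Moreover $L(u,y)\ge|y-\pi u|^2$, with equality when $|u|\le1$. Let $\hat M$ minimize
$$J(M):=\tfrac12\sum_j\Big[L(f_M(x_j),y_j)+\sum_t\big(y_j-f_t(x_j),M_t(y_j-f_t(x_j))\big)\Big]+\gamma r(M),\tag{4.1}$$
and put $\hat f:=\pi\circ f_{\hat M}$.

**Theorem 4.1** *There is an absolute constant $c$ such that the following holds with $\gamma=c\,(n+\log(T/\delta))$. Let $P$ be a nonrandom orthogonal resolution with $|f_P|\le1$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le\delta$ such that, for every choice of the baseline,*
$$\mathcal R(\hat f)\le\min\Big\{\mathcal R(f_b),\ \mathcal R(f_P)+\frac{2\gamma\,r(P)}m\Big\}+\frac\zeta m.$$

PROOF. Fix $b$ for the moment. Put $d_t:=f_t-f_P$, $\rho_M:=r(M)+r(P)$, and
$$\phi_M(x,y):=L(f_M(x),y)-L(f_P(x),y),\qquad h_M(x):=\sum_t(d_t(x),M_td_t(x)).$$
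We write $S$ for the sum of a function over the sample and $\bar S$ for $m$ times its integral.

At a sample point $(x,y)$ let $u=f_{\hat M}(x)$ and $p=f_P(x)$. By Proposition 2.1, this point contributes $L(u,y)+\frac12|u-\pi u|^2+\frac12V(\hat M)$ to $J(\hat M)$ and $L(p,y)$ to $J(P)$. Since $|p|\le1$, a direct computation gives
$$L(p,y)-L(u,y)-2(\pi u-y,p-u)=|p-\pi u|^2.$$
The optimality of $\hat M$ therefore implies $J(\hat M)+\frac12S|p-\pi u|^2\le J(P)$. Furthermore,
$$|u-\pi u|^2+|p-\pi u|^2+V(\hat M)\ge\tfrac12\big(|u-p|^2+V(\hat M)\big)=\tfrac12h_{\hat M}(x).$$
Hence $S\phi_{\hat M}+\frac14Sh_{\hat M}\le\gamma r(P)-\gamma r(\hat M)$. It follows that
$$m\big(\mathcal R(\hat f)-\mathcal R(f_P)\big)\le\bar S\phi_{\hat M}\le2\gamma r(P)+U_1+U_2,\tag{4.2}$$
where
$$U_1:=\sup_M\Big[(\bar S-S)\phi_M-\tfrac1{16}(S+\bar S)h_M-\tfrac\gamma2\rho_M\Big]_+,$$
$$U_2:=\sup_M\Big[\tfrac1{16}(\bar S-3S)h_M-\tfrac\gamma2\rho_M\Big]_+.$$

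To bound $U_1$ we replace $\bar S$ by the sum over an independent sample, using Jensen's inequality, and exchange corresponding points of the two samples at random. With independent random signs $\epsilon_j$ this gives
$$\mathbb EU_1\le2\,\mathbb E\sup_M\Big[\sum_j\epsilon_j\phi_M(x_j,y_j)-\tfrac1{16}Sh_M-\tfrac\gamma4\rho_M\Big]_+.\tag{4.3}$$

Next we use the contraction argument of Maurer [17]. Let $\psi:\mathbb R^n\to\mathbb R$ be 4-Lipschitz and let $\xi$ be standard Gaussian in $\mathbb R^n$. Put $\kappa:=4/\mathbb E|\xi_1|$, so that $4|g|=\kappa\,\mathbb E|(\xi,g)|$. For any bounded family of pairs $(g,o)\in\mathbb R^n\times\mathbb R$,
$$\mathbb E\sup\{\epsilon\psi(g)+o\}\le\tfrac12\sup\{4|g-g'|+o+o'\}\le\mathbb E\sup\{\kappa(\xi,g)+o\}.$$
The last step moves the expectation outside the supremum and uses the symmetry of $\xi$. We apply this for one $j$ at a time, with $g=f_M(x_j)-f_P(x_j)$. The positive part is handled by adjoining one index at which all terms vanish. Thus $\epsilon_j\phi_M(x_j,y_j)$ may be replaced in (4.3) by $\kappa\sum_t(\xi_j,M_td_t(x_j))$.

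Condition on the sample, and let $W_t$ and $\Xi$ have rows $d_t(x_j)$ and $4\kappa\xi_j$. The bracket in (4.3) has become
$$\tfrac18\sum_t\operatorname{tr}(M_tX_t)-\tfrac\gamma4\rho_M,$$
with $X_t$ as in (2.2). If $\lambda$ is the largest eigenvalue of any $X_t$, Proposition 2.1(c) bounds this by $2n(\lambda/8-\gamma/4)_+$. Lemma 2.2, with $\sigma=4\kappa$, yields
$$\mathbb EU_1\le c'nTe^{4n-\gamma/c'}\tag{4.4}$$
for an absolute constant $c'$.

For $U_2$ let $\Gamma_t:=\mathbb E[W_t^*W_t]$. Then
$$(\bar S-3S)h_M=\sum_t\operatorname{tr}\big(M_t(\Gamma_t-3W_t^*W_t)\big).$$
The variables $(v,d_t(x_j))^2$ lie in $[0,4|v|^2]$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,
$$|(v,(\Gamma_t-W_t^*W_t)v)|\le\tfrac13(v,\Gamma_tv)+10s|v|^2.$$
Lemma 2.1 then gives $\Gamma_t-3W_t^*W_t\le60sI$ with probability at least $1-2\cdot9^ne^{-s}$. The quadratic form of this matrix vanishes on $\operatorname{Ran}(P_t)$. So Proposition 2.1(c) shows that $U_2$ also satisfies a bound of the form (4.4).

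Finally, let $\zeta$ be the sum of $U_1+U_2$ over $2T$ cases: each $b$, paired either with $P$ or with the resolution concentrated at $b$. For $c$ large enough $\mathbb E\zeta\le\delta$, and (4.2) proves the theorem. □

## 5 Kernels

We return to the setting of Section 3 and assume that the noise is white. We identify $m\times n$ matrices with $\mathbb R^m\otimes\mathbb R^n$ and absorb $\mu$ into the kernel. If $K$ has block Gram matrix $G$, the expected error of its network is
$$R_K(F)=\|(G+I)^{-1}F\|_F^2+\sigma^2\operatorname{tr}H^2,\qquad H:=G(G+I)^{-1}.\tag{5.1}$$

Consider first the kernels $kB$, where $k$ is a given scalar kernel with Gram matrix $G_0$ and $B\ge0$ is arbitrary. Let $A(\beta):=\beta G_0(\beta G_0+I)^{-1}$, with $A(\infty)$ defined as the limit. For $j=0,\dots,\operatorname{rank}G_0$, choose $\beta_j\in[0,\infty]$ so that $\operatorname{tr}A(\beta_j)^2=j$. The following is a kernel version of curds and whey.

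**Theorem 5.1** *Take as candidates the $A(\beta_j)Y$ and a baseline $A(\alpha)Y$ with $\alpha\ge0$ fixed, so that $T\le m+2$. For white noise and every target,*
$$\mathbb E\|\hat F-F\|_F^2\le\inf_{B\ge0}\big\{R_{kB}(F)+(2\gamma+\sigma^2)\operatorname{rank}(B-\alpha I)\big\}+\sigma^2\delta.$$

PROOF. In an orthonormal eigenbasis of $B$, a vector $v$ with eigenvalue $\beta$ contributes
$$|(I-A(\beta))Fv|^2+\sigma^2\operatorname{tr}A(\beta)^2$$
to $R_{kB}(F)$. If $\beta=\alpha$, assign $v$ to the baseline. Otherwise assign it to the smallest $\beta_j\ge\beta$. This does not increase the first term, and it increases the second by at most $\sigma^2$. The resulting $P$ has $r(P)=\operatorname{rank}(B-\alpha I)$, and Theorem 3.1(b) applies. □

Now let scalar kernels $k_1,\dots,k_Q$ be given, and consider
$$K=\sum_{q\in\mathbb N_Q}k_qB_q,\qquad B_q\ge0.\tag{5.2}$$
Every kernel in [18, equation (2.6)] has this form, and the one in their simulations has $Q=2$. The $B_q$ need not commute, so Proposition 2.2 does not apply. Nevertheless, diagonalizing costs only a factor which is independent of $m$, $n$, the inputs and the target.

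Let $G_q$ be the Gram matrix of $k_q$, with orthonormal eigenvectors $u_{qj}$ and eigenvalues $\lambda_{q1}\ge\dots\ge\lambda_{qm}$. For $j=0,\dots,m$, let $\Pi_j$ be the orthogonal projection onto
$$E_j:=\operatorname{span}\{u_{qi}:q\in\mathbb N_Q,\ i\le j\}.$$
These projections do not depend on the $B_q$.

**Proposition 5.1** *For white noise and every kernel (5.2), there is an orthogonal resolution $(P_0,\dots,P_m)$ such that, for all $F$,*
$$\mathbb E\Big\|\sum_j\Pi_jYP_j-F\Big\|_F^2\le4Q^2R_K(F).$$

PROOF. For $j\in\mathbb N_m$, let $D_j$ be spanned by all vectors $w$ which, for some $q$, satisfy $B_qw=\beta w$ with $\lambda_{qj}\beta>1$. Put $D_0=\mathbb R^n$ and $D_{m+1}=\{0\}$. These spaces decrease with $j$. Let $P_j$ project onto $D_j\cap D_{j+1}^\perp$ and put $\Pi:=\sum_j\Pi_j\otimes P_j$. This is an orthogonal projection, so the error to be bounded is
$$\|(I-\Pi)F\|_F^2+\sigma^2\operatorname{rank}\Pi.$$

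Since the $E_j$ increase, the range of $\Pi$ contains each $E_j\otimes D_j$. It therefore contains every eigenvector of $G_q\otimes B_q$ whose eigenvalue exceeds one. Hence $\|(I-\Pi)(G_q\otimes B_q)\|\le1$. As $G=\sum_qG_q\otimes B_q$, we get $\|(I-\Pi)(G+I)\|\le Q+1$, that is,
$$\|(I-\Pi)F\|_F\le(Q+1)\|(G+I)^{-1}F\|_F.$$

Let $N_q$ and $N$ count the eigenvalues exceeding one of $G_q\otimes B_q$ and of $G$. We have $N_q\le N$ because $G_q\otimes B_q\le G$. Each eigenvalue counted by $N$ contributes at least $\frac14$ to $\operatorname{tr}H^2$. Summing by parts,
$$\operatorname{rank}\Pi\le\sum_{j\in\mathbb N_m}Qj(\dim D_j-\dim D_{j+1})=Q\sum_{j\in\mathbb N_m}\dim D_j\le Q\sum_qN_q\le4Q^2\operatorname{tr}H^2.$$
The result follows from (5.1) and $(Q+1)^2\le4Q^2$. □

Together with Theorem 3.1, this proves the following.

**Theorem 5.2** *Let the noise be white and let the candidates include $\Pi_0Y,\dots,\Pi_mY$. For every target, $\hat F$ is no worse than the baseline with probability at least $1-\delta$, and*
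$$\mathbb E\|\hat F-F\|_F^2\le4Q^2\inf_KR_K(F)+2\gamma n+\sigma^2\delta,$$
*where the infimum is over all kernels (5.2).*

In particular, suppose that the target is drawn from a centered Gaussian process with covariance of the form (5.2). The posterior mean is one of the networks in the infimum. So $\hat F$ attains the Bayes risk up to the same factor and additive terms, without knowing the $B_q$.

**Example 5.1:** The factor in Proposition 5.1 must grow with $Q$, whichever separate candidates are used. Let $Q=m=2n$, $\sigma=1$, $G_q=e_qe_q^*$ and $B_q=sw_qw_q^*$, where any $n$ of the unit vectors $w_q$ are linearly independent. Draw $F$ from the centered Gaussian law with covariance $G$. The average of $R_K(F)$ is $Qs/(1+s)$.

By compactness there is an $\varepsilon>0$ such that each unit vector $v$ satisfies $|(v,w_q)|\ge\varepsilon$ for at least $n+1$ indices. The entries of $Fv$ are independent, so any estimate of $Fv$ from $Yv$ has average error at least $(n+1)s\varepsilon^2/(1+s\varepsilon^2)$. For large $s$, the sum over any orthonormal basis exceeds $n^2$. The factor is therefore at least $Q/4$. We have not closed the gap between $Q$ and $Q^2$.

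## 6 Practical considerations

### 6.1 Computation

The functionals (3.1) and (4.1) are smooth and convex in $Tn(n+1)/2$ variables, under semidefinite constraints. They can be minimized to any prescribed accuracy in polynomial time. Our proofs use only that the derivative of $J$ at $\hat M$ toward any resolution is nonnegative. If it is merely at least $-\varepsilon$, the error bounds hold with $\zeta+\varepsilon$ in place of $\zeta$.

The passage from bases to general resolutions is what makes this possible.

**Proposition 6.1** *In the setting of Section 4, it is NP-hard to decide whether some orthogonal resolution has $\mathcal R(f_P)=0$, even when the distribution is finite and known.*

PROOF. We reduce from exact cover of $\mathbb N_n$ by triples [13]. For each given triple, form three vectors supported on it, whose entries in increasing order of position are $(1,1,1)$, $(1,2,-3)$ and $(-5,4,1)$. These three are mutually orthogonal.

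Vectors from distinct overlapping triples are never orthogonal. For one common position this is clear. For two, the ratio of an earlier entry to a later one lies in $\{1,\frac12,4,-\frac13,-\frac23,-\frac54,-5\}$, and no product of two of these numbers is $-1$. So the normalized vectors $w_t$ contain an orthonormal basis if and only if an exact cover exists.

Let $x$ be uniform on $\mathbb N_n$, let $y=0$, and let $f_t(x):=(I-w_tw_t^*)e_x$. Then
$$n\mathcal R(f_P)=\sum_t\operatorname{tr}\big(P_t(I-w_tw_t^*)\big).$$
This vanishes exactly when $\operatorname{Ran}(P_t)\subseteq\mathbb Rw_t$ for all $t$. □

### 6.2 Damage and benefit

A fixed non-diagonal kernel is not harmless in general. If the $B_q$ in (5.2) have a common null vector, the network never learns that component of the target. Our results show that the asymmetry seen in [5, 18] can be *guaranteed* when the coupling is learned by (3.1). The expected damage is at most $\sigma^2\delta$, and decreasing $\delta$ costs only a logarithm in the benefit.

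The benefit can grow with the number of outputs. Suppose that the noise is white, that $F$ has rank $r$, and that its columns lie in a subspace of dimension $d$. Take the projection onto this subspace as the baseline and include the zero candidate. The baseline has expected error $\sigma^2nd$, while
$$\mathbb E\|\hat F-F\|_F^2\le\sigma^2rd+2\gamma r+\sigma^2\delta.$$
For large $d$ this is a gain by a factor close to $n/r$. Conversely, $R_{k\|B\|I}(F)\le nR_{kB}(F)$ by the formula in the proof of Theorem 5.1. So with one scalar kernel, no coupling $kB$ gains more than a factor $n$.

We have not analyzed the particular random kernels in the tables of [18], and we report no simulations. Our numerical constants are not optimized. Infinite-dimensional outputs are not covered.

### 6.3 Previous works on coupling and aggregation

The closest work concerns aggregation with scalar weights. Leung and Barron [16] obtained sharp oracle inequalities for mixtures of projections. Averaging the loss of a mixture with the mixture of the losses, as (3.1) and (4.1) do, is the idea of *Q-aggregation*, see Dai, Rigollet and Zhang [9]. For $n=1$, Theorem 3.1 is essentially due to Bellec [2], and Theorem 4.1 to Lecué and Rigollet [15]. For one output and one kernel, Bellec and Yang [3] remove the logarithm of the number of candidates. Scalar aggregation can be applied to a net of output bases, but such a net has size exponential in $n^2$. What we add is the use of matrix weights, the resulting optimal price $r(n+\log T)$ in polynomial time, and Proposition 5.1. Optimizing over resolutions in place of orthonormal bases is familiar from quantum detection theory [14].

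Matrix shrinkage which dominates the unshrunk observations goes back to Efron and Morris [12], and curds and whey [5] mixes fits in a related way. Bunea, She and Wegkamp [7] give oracle inequalities for reduced rank regression, which corresponds to two candidates, a projection and zero. Solnon, Arlot and Bach [19] select the matrix $B$ in multi-task kernel ridge regression from finite or simultaneously diagonalizable families. They also estimate the noise covariance, which we do not. Duan and Wang [11] match separate learning up to constant factors in parametric multi-task problems. Trippe, Deshpande and Broderick [20] certify, with high probability, that one given estimate has smaller loss than another.

Output kernels are learned by minimizing a regularized training error in [1, 10]. Orthogonally mixed Gaussian processes are fitted by marginal likelihood in [6]. Recent studies of when coupling pays, in terms of the design or of residual correlations, are [8, 22]. We know of no earlier polynomial-time method which competes, for every target and with leading constant one, with all orthonormal bases and all assignments of scalar kernels from a given list.
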